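# Two-Sided Robustness Margins for Flow-Matching Policies with Nearly Dimension-Free Error

Claude

*Autonomous unpublished manuscript*

## Abstract

A visual perturbation can move every sample of a flow-matching policy while barely changing its action distribution. The tube bound of Anonymous (2027) charges for the motion of samples, so it can overstate the Wasserstein-2 shift by an unbounded factor. We determine the shift itself from clean trajectories. We first strengthen the tube bound, on the same tubes, by allowing the initial noise to be rearranged. We then prove a lower bound with the same leading term $\sigma$. Suppose the Euler steps are uniformly invertible and the first two derivatives of the velocity are bounded in operator norm. A context change of size $\varepsilon$ then shifts the law of the $D$-dimensional flow state by an amount between $\sigma-C\varepsilon^{1+\theta}$ and $\sigma+C\varepsilon^2$, where $\theta=1/(C\log\log(16D/\varepsilon))$ and $C$ is independent of $D$. The error is any prescribed fraction of $\varepsilon$ once $\varepsilon$ is below an inverse power of $\log D$. In this range the two distributions can be almost mutually singular, beyond the reach of comparisons based on density ratios.

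## 1 Introduction

Vision-language-action policies such as $\pi_{0.5}$ produce action chunks by carrying Gaussian noise along a flow that depends on an encoded observation (Lipman et al., 2023; Physical Intelligence, 2025). A change in the image changes this context, and with it the law of the actions. Theorem 1 of Anonymous (2027) bounds the resulting Wasserstein-2 distance by the root mean square of the linearized sample displacement plus a curvature term. That result runs both samplers from the same noise and gives an upper bound only. It leaves open *whether clean trajectories determine the actual shift, and for how large a perturbation.*

The obstacle is dimension. For a fixed smooth model and a vanishing perturbation, it is classical that only the gradient part of a displacement moves the distribution. The quantitative versions we know require comparable densities or derivative bounds on a transport potential. Operator-norm bounds on the network do not directly supply either. They even allow the two laws to become almost mutually singular when the perturbation is much larger than $D^{-1/4}$.

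We develop an argument that never compares the two densities. Its main step shows that the gradient part of a Lipschitz vector field on Gaussian space is close to a Lipschitz gradient, at a cost polylogarithmic in $D$. Iterating this approximation yields a test function that bounds the cost of every coupling from below.

The paper makes three contributions. The first is an upper bound that contains the tube bound as a special case and can improve it from order $\varepsilon$ to order $\varepsilon^2$ (Section 4.1). The second, our main result, is a two-sided estimate with nearly dimension-free error, together with an estimator of the shift that uses polynomially many clean trajectories (Section 4.2). The third is an extension to executed actions, with examples that mark its limits (Sections 4.3 and 5).

## 2 Related Work

**Stability of generative flows.** Benton et al. (2024) and Anonymous (2027) compare flows through shared noise. Obzherin & Khrulkov (2026, Theorem 4) sharpen this comparison in continuous time by projecting the velocity error onto gradients. They assume regularity of the projected field and obtain an upper bound. Discarding divergence-free motion is therefore not our idea. Our way of carrying such motion along a path is also close to the tangent-space estimates of Ambrosio & Gigli (2008).

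**Linearization of the Wasserstein distance.** The infinitesimal theory is due to Brenier (1991), Otto (2001), and Ambrosio et al. (2008). Finamore et al. (2026, Lemma 3.7 and Theorem 3.17) give recent first-order statements on closed manifolds, without a rate. Loeper (2006) and Peyre (2018) compare $W_2$ with a negative Sobolev norm under pointwise density bounds. Greengard et al. (2022, Proposition 3.5) obtain a quadratic error on bounded convex domains. Their constant depends on derivatives of the densities and on the Hessian of the transport potential. Our lower remainder is weaker in $\varepsilon$, but it needs only bounds on the network and is nearly uniform in dimension.

**Approximation on Gaussian space.** Ambrosio et al. (2018) use the Ornstein–Uhlenbeck semigroup to approximate scalar Sobolev functions by Lipschitz ones. Dimension-free Riesz transform estimates, such as those of Chen et al. (2026), control Hessians in integrated Hilbert–Schmidt norms. We need a uniform bound in operator norm. Our construction uses the double envelope of Lasry & Lions (1986). Summing a Neumann series in a space slightly stronger than $L^2$ follows an idea of Meyers (1963).

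## 3 Preliminaries

**Flow sampling.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$. We write $|\cdot|$ for Euclidean and Frobenius norms, $|\cdot|_{\rm op}$ for operator norms, and $\|\cdot\|$ for the $L^2$ norm of a random variable or of a function under $\gamma$. Put $\|v\|_{\rm BL}=\sup|v|+\operatorname{Lip}(v)$.

With $h=1/N$ and $z_0=z_0'\sim\gamma$, the clean and perturbed samplers are
$$z_{k+1}=z_k+hu_k(z_k\mid c),\qquad z'_{k+1}=z'_k+hu_k(z'_k\mid c+\Delta c).$$
Their laws are $P_k$ and $Q_k$. Set $\varepsilon=|\Delta c|$ and $\delta_k=z_k'-z_k$. Let $J_k^z$ and $J_k^c$ be the state and context Jacobians of a clean step, and define
$$T_{k,j}=J^z_{k-1}\cdots J^z_j,\qquad T_{j,j}=I,\qquad \hat\delta_k=\sum_{j<k}T_{k,j+1}J_j^c\Delta c .$$
All of these are functions of $z_0$. A coordinate projection $S$ selects the executed action, and $S=I$ gives the full state.

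**The tube bound.** Starting from $r_0=0$, define
$$\overline M_k=\sup_{s,d}\big|\nabla^2u_k(z_k+sd\mid c+s\Delta c)[(d,\Delta c),(d,\Delta c)]\big|,\qquad r_{k+1}=|J_k^z|_{\rm op}r_k+\tfrac h2\overline M_k,$$
where $0\le s\le1$ and $|d-\hat\delta_k|\le r_k$. Throughout, the velocities are $C^2$ near these tubes for every $z_0$, and $P_k,Q_k$ have finite second moments. The main theorem of Anonymous (2027) is
$$W_2(S_\#P_k,S_\#Q_k)\le\|S\hat\delta_k\|+R_k,\qquad R_k=\frac h2\Big\|\sum_{j<k}|ST_{k,j+1}|_{\rm op}\overline M_j\Big\|. \tag{1}$$

**Gaussian Helmholtz decomposition.** Let $\mathcal G$ be the closure of $\{\nabla f:f\in C_c^\infty\}$ in $L^2(\gamma;\mathbb R^D)$, and let $\mathcal N=\mathcal G^\perp$. The corresponding orthogonal projections are $\Pi$ and $\Pi^\perp$. Fields in $\mathcal N$ are infinitesimal motions that preserve $\gamma$. Examples are $A(z)z-\operatorname{div}A(z)$, where $A$ is an antisymmetric matrix of polynomials.

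## 4 Robustness Bound

### 4.1 Noise Rearrangement and Distribution Shift

Moving the noise along $\xi\in\mathcal N$ moves the clean state by $T_{k,0}\xi$ without changing its law. We may therefore subtract this motion from $\hat\delta_k$. The price is the difference between the clean and perturbed responses to $\xi$. To control it, define on the same tubes
$$\overline K_k=\sup_{s,d}\big|\nabla^2u_k(z_k+sd\mid c+s\Delta c)[(d,\Delta c),(\,\cdot\,,0)]\big|_{\rm op},$$
and propagate
$$\rho_0=0,\qquad \rho_{k+1}=\big(|J_k^z|_{\rm op}+h\overline K_k\big)\rho_k+h\overline K_k|T_{k,0}\xi|. \tag{2}$$

**Theorem 1 (Wasserstein-2 bound with noise rearrangement).** *For every $k\le N$ and every $\xi\in\mathcal N$,*
$$W_2(S_\#P_k,S_\#Q_k)\le\mathcal B(\xi):=\|S(\hat\delta_k-T_{k,0}\xi)\|+R_k+\tfrac12\|\rho_k\|. \tag{3}$$

The choice $\xi=0$ gives (1). No perturbed trajectory enters $\mathcal B$, and $\xi$ need not be smooth. Minimizing $\mathcal B$ over a finite-dimensional subspace of $\mathcal N$ is a convex problem. Appendix A.1.1 contains the proof.

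### 4.2 Bounding the Shift from Below

An optimal coupling may pair points on different tubes, so the lower bound uses a global assumption.

**Assumption R.** (i) The velocities are $C^2$, and their joint first and second derivatives have operator norm at most $L$ at every $(z,c+s\Delta c)$ with $z\in\mathbb R^D$ and $0\le s\le1$. (ii) At these points, $h|\nabla_zu_k|_{\rm op}\le1/2$.

Part (ii) follows from (i) when $N\ge2L$. For the full state, the best leading term in (3) is
$$\sigma_k=\min_{\xi\in\mathcal N}\|\hat\delta_k-T_{k,0}\xi\|.$$
At the minimizer $\xi_*$, the field $T_{k,0}^\top(\hat\delta_k-T_{k,0}\xi_*)$ is a gradient. If its Lipschitz constant were controlled, Taylor's formula for its potential would bound every coupling from below. However, $\Pi$ does not preserve Lipschitz fields. The following approximation replaces that missing property.

**Proposition 1 (Lipschitz approximation of the gradient part).** *Let $v:\mathbb R^D\to\mathbb R^D$ satisfy $\|v\|\le a$ and $\operatorname{Lip}(v)\le K$, where $0<\eta\le a\le K$. Put $\ell_0=\log(16DK/\eta)$. There are a function $\psi$ and a field $\tilde v$ such that both $\nabla\psi$ and $\tilde v$ are within $\eta$ of $\Pi v$ in $L^2(\gamma)$, and*
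$$\operatorname{Lip}(\nabla\psi)\le CK(a/\eta)^4\ell_0^5,\qquad \|\tilde v\|_{\rm BL}\le CK(a/\eta)^4\ell_0^6 .$$
*The constant $C$ is universal.*

We apply this proposition to each term of a Neumann series for $\xi_*$ and obtain the main result.

**Theorem 2 (Two-sided Wasserstein-2 bound).** *Under Assumption R, there is a constant $C$ depending only on $L$ such that, for $S=I$, all $k\le N$ and all $0<\varepsilon\le1/C$,*
$$\sigma_k-C\varepsilon^{1+\theta}\ \le\ W_2(P_k,Q_k)\ \le\ \mathcal B(\xi_*)\ \le\ \sigma_k+C\varepsilon^2,\qquad \theta=\frac1{C\log\log(16D/\varepsilon)}. \tag{4}$$

The number of steps and the context dimension do not enter the error. The state dimension enters only through the double logarithm. Although $\sigma_k$ is defined by an infinite-dimensional minimization, it can be estimated by sampling.

**Corollary 1 (Estimation from clean trajectories).** *Under Assumption R, for every $\eta\in(0,1)$ there is $a=a(L,\eta)$ with the following property. If $0<\varepsilon\le(\log16D)^{-a}$, then*
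$$|W_2(P_k,Q_k)-\sigma_k|\le\eta\varepsilon/2 .$$
*Moreover, $W_2(P_k,Q_k)$ can be estimated to within $\eta\varepsilon$, with probability at least $2/3$, from the Jacobians along $(2D/\eta)^{C\log(2/\eta)}$ clean trajectories, where $C=C(L)$.*

Appendices A.1.2–A.1.4 prove these three statements.

### 4.3 From Flow States to Executed Actions

Let $P=S_\#P_N$ and $Q=S_\#Q_N$. Once coordinates are discarded, nearby actions can come from distant noise samples. We therefore also consider a distance that charges for moving the noise. For $\lambda\ge0$, let $W^\lambda$ be the $W_2$ distance between the laws of $(Sz_N,\lambda z_0)$ and $(Sz'_N,\lambda z_0)$, and put
$$\sigma^\lambda=\inf_{\xi\in\mathcal N}\big(\|S(\hat\delta_N-T_{N,0}\xi)\|^2+\lambda^2\|\xi\|^2\big)^{1/2}.$$
Thus $W_2(P,Q)=W^0\le W^\lambda$.

**Theorem 3 (Executed actions).**

*(a) Fix a sampler satisfying Assumption R and the direction of $\Delta c$. As $\varepsilon\to0$, both $W_2(P,Q)$ and $\inf_\xi\mathcal B(\xi)$ equal $\sigma^0+o(\varepsilon)$.*

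*(b) Assume only R(i), and let $\lambda>0$. There is $C=C(L,\lambda)$ such that, for $0<\varepsilon\le1/C$ and $\theta$ as in (4),*
$$\sigma^\lambda-C\varepsilon^{1+\theta}\le W^\lambda\le\sigma^\lambda+C\varepsilon^2 .$$

The proof is in Appendix A.1.5. Part (a) shows that no valid bound has a smaller first-order term than the optimized Theorem 1. The retention bound in Theorem 2 of Anonymous (2027) holds for any upper bound on $W_2(P,Q)$, so it can use $\mathcal B(\xi)$ in place of (1).

## 5 Examples and Analysis

The examples use one step, a scalar context with clean value $0$, and $u_0(z\mid c)=c\,g(z)$. Thus $z_1=z_0$ and $z_1'=z_0+\varepsilon g(z_0)$. Each satisfies Assumption R with a universal $L$ once $\varepsilon$ is small.

**Gap in the tube bound.** In the plane, take $g(x,y)=(-y,x)/(1+x^2+y^2)$. This field lies in $\mathcal N$, so $\sigma_1=0$ and (4) gives $W_2=O(\varepsilon^2)$. The right side of (1) is at least $\varepsilon\|g\|$. Comparing second moments gives
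$$W_2(P_1,Q_1)\ge\sqrt{2+\varepsilon^2\|g\|^2}-\sqrt2,$$
so the upper remainder in (4) has the optimal order.

**Almost singular distributions.** Take $g_i(x)=D^{-1/2}\sin(D^{1/4}x_i)$. Under both laws, $D^{-1/2}\sum_i\cos(D^{1/4}x_i)$ has independent summands and variance at most $1$. By Taylor's formula, its two means differ by $(\frac12+o(1))\varepsilon D^{1/4}$. The total variation distance therefore tends to $1$ whenever $\varepsilon D^{1/4}\to\infty$. Corollary 1 covers such pairs.

**Loss of uniformity under action selection.** Write the state as $(x,y)\in\mathbb R^n\times\mathbb R$, and execute only $x$. Take $\varepsilon=n^{-1/2}$, $g_{n+1}=0$, and $g_i=n^{-1/2}\sin y\,\sin(\sqrt n\,x_i)$ for $i\le n$. Since $\mathbb E[Sg\mid x]=0$, equation (14) below gives $\sigma^0=0$.

The function $f(x)=n^{-1}\sum_i\cos(\sqrt n\,x_i)$ is $1$-Lipschitz. For the perturbed action $x'$, Taylor's formula gives
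$$\sqrt n f(x')=\sqrt n f(x)-\frac{\sin y}{n}\sum_i\sin^2(\sqrt n\,x_i)+O(n^{-1/2}).$$
Comparing second moments, we obtain
$$\liminf_{n\to\infty}\frac{W_2(P,Q)}\varepsilon\ge\sqrt{\tfrac12+\tfrac14\mathbb E\sin^2y}-\sqrt{\tfrac12}>0 .$$
Hence Theorem 3(b) is false for $\lambda=0$.

**Empirical assignment.** Suppose every paired displacement in a shared-noise sample is at most half the smallest distance between clean samples. Each perturbed sample is then nearest to its own clean partner, so optimal assignment returns exactly the paired root mean square. In this regime, agreement with (1) is not evidence that (1) is tight for the underlying laws.

## 6 Conclusion and Future Work

Clean trajectories determine the Wasserstein-2 shift of the flow state, up to any fixed fraction of the perturbation size, for perturbations as large as an inverse power of $\log D$. The strengthened upper bound needs only the hypotheses of the tube bound.

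The two-sided estimate needs global derivative bounds. Its constants grow rapidly with $L$, and we have not evaluated it on a trained policy. We do not claim that its lower remainder is optimal. We leave open whether the double logarithm can be removed and whether the lower remainder can be made quadratic.

## A Appendix

### A.1 Proofs

#### A.1.1 Proof of the Bound with Noise Rearrangement

**Lemma 1.** *If $F,F':\mathbb R^D\to\mathbb R^n$ are $C^1$ and square integrable, and $\xi\in\mathcal N$, then*
$$W_2(F_\#\gamma,F'_\#\gamma)\le\|F'-F-\nabla F\,\xi\|+\tfrac12\|(\nabla F'-\nabla F)\xi\|.$$

*Proof.* Assume the right side is finite, so that $\nabla F\,\xi$ and $\nabla F'\xi$ lie in $L^2$. Put $X_s=(1-s)F+sF'$ and $v_s=F'-F-\nabla X_s\,\xi$.

For $\varphi\in C_c^\infty$, the function $\varphi(X_s)$ is bounded and $C^1$, and its derivative along $\xi$ is integrable. Cutting off and mollifying in the definition of $\mathcal N$ shows that this derivative has mean zero. Hence
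$$\frac d{ds}\mathbb E\varphi(X_s)=\mathbb E[\nabla\varphi(X_s)\cdot v_s].$$
The laws of $X_s$ thus solve the continuity equation with velocity $\mathbb E[v_s\mid X_s]$. For a weakly continuous solution with finite second moments, the $W_2$ distance between the endpoints is at most the time integral of the $L^2$ norm of the velocity (Ambrosio et al., 2008, Theorem 8.3.1). It remains to integrate
$$\|v_s\|\le\|v_0\|+s\|(\nabla F'-\nabla F)\xi\|.\qquad\square$$

*Proof of Theorem 1.* We recall the induction of Anonymous (2027). If $|\delta_j-\hat\delta_j|\le r_j$, then Taylor's formula gives
$$\delta_{j+1}-\hat\delta_{j+1}=J^z_j(\delta_j-\hat\delta_j)+e_j,\qquad |e_j|\le h\overline M_j/2 .$$
So $|\delta_j-\hat\delta_j|\le r_j$ for every $j$, and $\|S(\delta_k-\hat\delta_k)\|\le R_k$.

Let $J_j'$ and $T'_{j,0}$ be the state Jacobians along the perturbed trajectory. The segment joining the two state-context pairs lies in the tube, so $|J_j'-J_j^z|_{\rm op}\le h\overline K_j$. Also,
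$$(T'_{j+1,0}-T_{j+1,0})\xi=J_j'(T'_{j,0}-T_{j,0})\xi+(J_j'-J_j^z)T_{j,0}\xi .$$
Comparison with (2) gives $|(T'_{k,0}-T_{k,0})\xi|\le\rho_k$. Apply Lemma 1 with $F=Sz_k$ and $F'=Sz_k'$. $\square$

#### A.1.2 Proof of Proposition 1

**Gaussian calculus.** Let $\partial_j^*=x_j-\partial_j$ be the adjoint of $\partial_j$ in $L^2(\gamma)$. For a vector field $v$ and a matrix field $A$, put
$$\nabla^*v=\sum_j\partial_j^*v_j,\qquad(\nabla^*A)_i=\sum_j\partial_j^*A_{ij},\qquad(\operatorname{curl}v)_{ij}=\partial_jv_i-\partial_iv_j .$$
Let $\mathcal L=1+\sum_j\partial_j^*\partial_j$ act componentwise. The relation $\partial_i\partial_j^*-\partial_j^*\partial_i=\mathbf 1_{i=j}$ gives
$$\mathcal Lv=\nabla\nabla^*v+\nabla^*\operatorname{curl}v . \tag{5}$$
The last term lies in $\mathcal N$, because antisymmetric matrices are orthogonal to Hessians. We also have $\mathcal L\ge1$ and $\|\mathcal L^{1/2}v\|^2=\|v\|^2+\|\nabla v\|^2$.

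Set $H_r=e^{-r\mathcal L}$. For $Z\sim\gamma$, write $x_r=e^{-r}x+\sqrt{1-e^{-2r}}\,Z$ and $\kappa_r=(e^{2r}-1)^{-1/2}$. Mehler's formula and integration by parts give
$$H_rv(x)=e^{-r}\mathbb E\,v(x_r),\qquad\nabla H_rv(x)=e^{-r}\kappa_r\,\mathbb E[v(x_r)Z^\top]. \tag{6}$$
Bessel's inequality gives $|\mathbb E[YZ^\top]|\le\|Y\|$ for every random vector $Y$. Therefore, if $\|v\|\le1$ and $\operatorname{Lip}(v)\le K$,
$$|\nabla H_rv|_{\rm op}\le e^{-2r}K,\qquad\|\nabla H_rv\|\le r^{-1/2},\qquad|\nabla H_rv(x)-\nabla H_rv(y)|\le Kr^{-1/2}|x-y|. \tag{7}$$
The last two bounds are in Frobenius norm. All derivatives of $H_rv$ of positive order are bounded.

**Lemma 2 (One scale).** *Let $\|v\|\le1$ and $\operatorname{Lip}(v)\le K$, with $K>0$. Let $t>0$ and $p=H_tv-H_{2t}v$. For every $\alpha\in(0,1]$ there is $\psi$ with*
$$\|\nabla\psi-\Pi p\|^2\le15\alpha,\qquad\operatorname{Lip}(\nabla\psi)\le200K/\alpha^2 .$$

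*Proof.* **Step 1: decomposition.** Put
$$\bar v=\int_t^{2t}H_rv\,dr,\qquad\phi=\nabla^*\bar v,\qquad A=\operatorname{curl}\bar v,\qquad w=\nabla^*A .$$
By (5), $p=\nabla\phi+w$ and $w=\Pi^\perp p$. Hence $\|w\|\le\|p\|\le1$. By (7),
$$\operatorname{Lip}(p)\le2K,\qquad|A|_{\rm op}\le K\min(2t,1),\qquad\|A\|\le2\sqrt t,\qquad\|\nabla p\|\le2/\sqrt t .$$
In Frobenius norm, $A$ is $2K\sqrt t$-Lipschitz and $\nabla p$ is $2K/\sqrt t$-Lipschitz.

**Step 2: the norm of $w$ under other measures.** Let $\nu$ have a smooth positive density, a finite second moment, and finite Fisher information $I(\nu)=\int|\nabla\log\frac{d\nu}{d\gamma}|^2d\nu$. Integration by parts gives
$$\int|w|^2d\nu=\int\langle A,\nabla p\rangle\,d\nu+\int w^\top A\,\nabla\log\frac{d\nu}{d\gamma}\,d\nu . \tag{8}$$
Here $\langle A,\nabla w\rangle=\langle A,\nabla p\rangle$ because $\nabla^2\phi$ is symmetric. There is no boundary term, since $A$ is bounded and $w$ grows at most linearly. For $\nu=\gamma$, the identity reads $\int\langle A,\nabla p\rangle d\gamma=\|w\|^2$.

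Now let $(Z,Y)$ be any pair with $Z\sim\gamma$ and $\beta=\|Y-Z\|<\infty$. Let $\nu_r$ be the law of $e^{-r}Y+\sqrt{1-e^{-2r}}\,Z''$, with $Z''\sim\gamma$ independent of the pair. Replacing $Y$ by $Z$ couples $\nu_r$ with $\gamma$ at $L^2$ distance at most $\beta$. Expanding the product $\langle A,\nabla p\rangle$ along this coupling and using Step 1 gives
$$\int\langle A,\nabla p\rangle\,d\nu_r\le\|w\|^2+8K\beta+4K^2\beta^2 .$$

Joint convexity of relative entropy, applied to the two Gaussian mixtures, gives $\mathrm{KL}(\nu_r\|\gamma)\le\kappa_r^2\beta^2/2\le\beta^2/(4r)$. Along the Ornstein–Uhlenbeck flow, the derivative of this entropy is $-I(\nu_r)$, and $I(\nu_r)$ is nonincreasing (Bakry et al., 2014, Chapter 5). Thus
$$I(\nu_s)\le\frac2s\,\mathrm{KL}(\nu_{s/2}\|\gamma)\le\frac{\beta^2}{s^2}.$$
Take $s=\alpha t$. The last term of (8) is then at most $(2K\beta/\alpha)\|w\|_{L^2(\nu_s)}$. Solving the resulting quadratic inequality gives
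$$\|w\|_{L^2(\nu_s)}\le\|w\|+\sqrt{8K\beta}+2K\beta+\frac{2K\beta}\alpha\le\|w\|+\alpha+\frac{6K\beta}\alpha .$$

Set $f=e^sH_s\phi$, so that $\nabla f=H_sp-H_sw$. Jensen's inequality gives $\|(H_sw)(Y)\|\le\|w\|_{L^2(\nu_s)}$. The field $H_sp$ is $2K$-Lipschitz, and $\|H_sp-p\|\le\sup_{x>0}sxe^{-tx}\le\alpha$. Consequently, for every such pair $(Z,Y)$,
$$\|\nabla f(Y)-p(Z)\|\le\|w\|+2\alpha+\frac{8K}\alpha\|Y-Z\| . \tag{9}$$

**Step 3: regularization.** Since $|A|_{\rm op}\le K$ and $\operatorname{Lip}(p)\le2K$, we have $|\nabla f(y)|\le3K|y|+C'$ for some finite $C'$. Put $\tau=\alpha^2/(200K)$ and define
$$g(x')=\sup_y\Big\{f(y)-\frac{|x'-y|^2}{4\tau}\Big\},\qquad\psi(x)=\inf_{x'}\Big\{g(x')+\frac{|x-x'|^2}{2\tau}\Big\}.$$
By the growth bound, the supremum is attained and its maximizers are locally bounded. The function $\tilde g=g+|\cdot|^2/(4\tau)$ is finite and convex. The function $\psi-|\cdot|^2/(2\tau)$ is concave, while
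$$\psi(x)+\frac{|x|^2}{2\tau}=\inf_{x'}\Big\{\tilde g(x')+\frac{|2x-x'|^2}{4\tau}\Big\}$$
is convex. Hence $\nabla\psi$ exists and is $1/\tau$-Lipschitz.

The minimizer $x'$ is unique, and $\nabla\psi(x)=(x-x')/\tau$. By optimality and Danskin's formula for the subdifferential of a supremum, this vector is a convex combination of the vectors $(y-x')/(2\tau)=\nabla f(y)$, where $y$ ranges over the maximizers at $x'$. The maximizer sets are compact and have closed graph, so $D+1$ such points and their weights can be chosen measurably in $x$. Sampling from them at $x=Z$ gives a random vector $Y$ with
$$\mathbb E[\nabla f(Y)\mid Z]=\nabla\psi(Z),\qquad Y-Z=2\tau\nabla f(Y)-\tau\nabla\psi(Z).$$

Since $6K\tau<1$, the second identity and the growth bound show that $Y\in L^2$. With $\beta=\|Y-Z\|$, estimate (9) gives
$$\beta\le3\tau\|\nabla f(Y)\|\le3\tau(4+8K\beta/\alpha)\le12\tau+\beta/2 .$$
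Thus $\beta\le24\tau$ and $8K\beta/\alpha\le\alpha$. Conditional Jensen and (9) yield $\|\nabla\psi-p\|\le\|w\|+3\alpha$. Finally, $\nabla\psi-\Pi p$ is orthogonal to $w$, so
$$\|\nabla\psi-\Pi p\|^2=\|\nabla\psi-p\|^2-\|w\|^2\le6\alpha+9\alpha^2\le15\alpha.\qquad\square$$

*Proof of Proposition 1.* By scaling, assume $a=1$. Put $t_0=\eta^2/(9(1+DK^2))$, and let $n$ be the least integer with $2^nt_0\ge3/\eta$. Then $n\le C\ell_0$, and
$$\|v-H_{t_0}v\|\le\sqrt{t_0}\,\|\mathcal L^{1/2}v\|\le\eta/3,\qquad\|H_{2^nt_0}v\|\le e^{-3/\eta}\le\eta/3 .$$
Apply Lemma 2 at the times $2^jt_0$, for $0\le j<n$, with $15\alpha=(\eta/3n)^2$. The pieces telescope, and the sum of the resulting functions is the required $\psi$.

For $\tilde v$, construct $\psi$ with accuracy $\eta/2$, and let $K'\ge K$ be the resulting bound on $\operatorname{Lip}(\nabla\psi)$. Let $\tilde v$ be the pointwise projection of $\nabla\psi$ onto the ball of radius $2+K'y$. It is $K'$-Lipschitz. Since $\mathbb E|\nabla\psi|\le2$, Gaussian concentration gives
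$$\|\tilde v-\nabla\psi\|^2\le K'^2\int_0^\infty2x\,e^{-(x+y)^2/2}dx\le2K'^2e^{-y^2/2}.$$
Taking $y=2\sqrt{\log(4K'/\eta)}\le C\ell_0$ completes the proof. $\square$

#### A.1.3 Proof of the Two-Sided Bound

We first put Proposition 1 in a form that can be iterated. For $K\ge1$, let $\mathcal R(K,m)$ consist of the fields $v$ with $\|v\|\le1$ that admit, for each integer $0\le i\le m$, a *level-$i$ approximation* $v_i$ satisfying
$$\|v-v_i\|\le2^{-i},\qquad\|v_i\|_{\rm BL}\le2^{9i}K .$$

**Lemma 3.** *If $v\in\mathcal R(K,m+2)$, then $\Pi^\perp v\in\mathcal R(CK\ell_1^6,m)$, where $\ell_1=m+\log(16DK)$ and $C$ is universal.*

*Proof.* Take $v_0=0$ and put $d_j=v_j-v_{j-1}$. Then $\|d_j\|\le3\cdot2^{-j}$ and $\|d_j\|_{\rm BL}\le2^{9j+1}K$. Fix $2\le i\le m+2$. For $1\le j\le i$, Proposition 1 gives a field $\tilde d_j$ with
$$\|\tilde d_j-\Pi d_j\|\le2^{j-2i},\qquad\|\tilde d_j\|_{\rm BL}\le CK\,2^{9j}\,2^{8(i-j)}\ell_1^6 .$$
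The field $\sum_{j=1}^i(d_j-\tilde d_j)$ has BL norm at most $CK2^{9i}\ell_1^6$. It lies within $3\cdot2^{-i}$ of $\Pi^\perp v$, so it serves at level $i-2$. $\square$

**Proposition 2.** *Let $\Lambda\ge2$, and let $F:\mathbb R^D\to\mathbb R^n$ be a $C^1$ map with*
$$\Lambda^{-1}|x-y|\le|F(x)-F(y)|\le\Lambda|x-y| .$$
*Suppose $J=\nabla F$ is $\Lambda$-Lipschitz in operator norm, and $V:\mathbb R^D\to\mathbb R^n$ satisfies $\|V\|_{\rm BL}\le\Lambda$. Put $\sigma=\min_{\xi\in\mathcal N}\|V-J\xi\|$. Then, for $0<\varepsilon\le1$,*
$$W:=W_2\big(F_\#\gamma,(F+\varepsilon V)_\#\gamma\big)\ge\varepsilon\sigma-C\varepsilon^{1+\theta},$$
*with $\theta$ as in (4) and $C=C(\Lambda)$.*

*Proof.* **Step 1: a series for the minimizer.** The minimizer $\xi$ exists because $J^\top J\succeq\Lambda^{-2}I$. Its residual $q=V-J\xi$ satisfies
$$J^\top q\in\mathcal G,\qquad\langle q,V\rangle=\|q\|^2=\sigma^2 .$$
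Put $B=I-\Lambda^{-2}J^\top J$ and $b=\Lambda^{-2}J^\top V$. Then $0\preceq B\preceq(1-\Lambda^{-4})I$, and $B$ is $2$-Lipschitz in operator norm. Also $|b|\le1$ and $\operatorname{Lip}(b)\le1$. The condition $J^\top q\in\mathcal G$ reads $\xi=\Pi^\perp(B\xi+b)$, so
$$\xi=\sum_{j\ge0}y_j,\qquad y_0=\Pi^\perp b,\qquad y_{j+1}=\Pi^\perp By_j,\qquad\|y_j\|\le(1-\Lambda^{-4})^j . \tag{10}$$

**Step 2: a test function.** Put $\ell=\log(16D/\varepsilon)>e$ and
$$m=\Big\lfloor\frac{\log(1/\varepsilon)}{2(C_0+28)\log\ell}\Big\rfloor,\qquad\eta=e^{-m/\Lambda^4},$$
where $C_0$ is a universal constant fixed below. If $m=0$, then $\varepsilon^{1/\log\ell}$ is bounded below, and the claim follows from $\sigma\le\Lambda$. So assume $m\ge1$. We claim that
$$y_j\in\mathcal R\big(\ell^{C_0(j+1)},\,4m-2j-2\big),\qquad0\le j<m .$$

Multiplication by $B$ contracts $L^2$ and at most triples the BL norm. By induction, $y_j$ is therefore the image under $\Pi^\perp$ of a field in $\mathcal R(3\ell^{C_0j},4m-2j)$. For $j=0$ that field is $b$. Since $\ell^{C_0j}\le1/\varepsilon$ and $m\le\ell$, Lemma 3 applies with $\ell_1\le6\ell$. The claim follows if $C_0$ is chosen so that $3C(6\ell)^6\le\ell^{C_0}$ for all $\ell\ge e$, with $C$ the constant of Lemma 3.

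Let $\tilde\xi$ be the sum of the level-$2m$ approximations of $y_0,\dots,y_{m-1}$, and put $\tilde q=V-J\tilde\xi$. By (10),
$$\|\tilde q-q\|\le C\eta,\qquad\|\tilde q\|_{\rm BL}+\|J^\top\tilde q\|_{\rm BL}\le C\ell^{(C_0+19)m}.$$
In particular, $\|J^\top\tilde q\|\le C$ and $\|\Pi^\perp J^\top\tilde q\|\le C\eta$. Apply Proposition 1 to $J^\top\tilde q$ with accuracy $2^{-m}$. Its logarithmic factor $\ell_0$ is at most $C\ell$, so we obtain $\psi$ with
$$\|\nabla\psi-J^\top\tilde q\|\le C\eta,\qquad\operatorname{Lip}(\nabla\psi)+\sup|\tilde q|\le C\ell^{(C_0+28)m}\le C\varepsilon^{-1/2}. \tag{11}$$

**Step 3: testing an optimal coupling.** By disintegration, an optimal coupling lifts to a pair $Z,Z'\sim\gamma$ with
$$W=\|F(Z)+\varepsilon V(Z)-F(Z')\| .$$
Put $\zeta=Z'-Z$. Since $W\le\Lambda\varepsilon$, we have $\|\zeta\|\le\Lambda\|F(Z')-F(Z)\|\le2\Lambda^2\varepsilon$. The identity $\mathbb E\psi(Z')=\mathbb E\psi(Z)$, Taylor's formula and (11) give
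$$|\mathbb E[\nabla\psi(Z)\cdot\zeta]|\le C\varepsilon^{3/2}.$$
Now use Cauchy–Schwarz, Taylor's formula for $F$, and (11) again:
$$\begin{aligned}W\|\tilde q\|&\ge\mathbb E\big[\tilde q(Z)\cdot\big(F(Z)+\varepsilon V(Z)-F(Z')\big)\big]\\&\ge\varepsilon\langle\tilde q,V\rangle-\mathbb E\big[(J^\top\tilde q)(Z)\cdot\zeta\big]-C\varepsilon^{3/2}\\&\ge\varepsilon\sigma^2-C\varepsilon\eta-C\varepsilon^{3/2}.\end{aligned}$$
We have $\|\tilde q\|\le\sigma+C\eta$ and $\eta\ge\sqrt\varepsilon$. Hence $\sigma(\varepsilon\sigma-W)\le C\varepsilon\eta$, and
$$(\varepsilon\sigma-W)_+^2\le\varepsilon\sigma\,(\varepsilon\sigma-W)_+\le C\varepsilon^2\eta .$$
The definition of $m$ gives $\eta\le e\,\varepsilon^{1/(C\log\ell)}$, which proves the proposition. $\square$

*Proof of Theorem 2.* Let $G_s$ map the noise to the step-$k$ state under the context $c+s\Delta c$. Under R(i), the discrete Grönwall inequality keeps the trajectories from $(x,s)$ and $(y,s')$ within $C(|x-y|+\varepsilon|s-s'|)$ of each other. Their one-step Jacobians differ by at most $Ch$ times this quantity and have norm at most $1+hL$. Telescoping the products gives
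$$|G_s(x)-G_{s'}(y)|+|\nabla G_s(x)-\nabla G_{s'}(y)|_{\rm op}\le C\big(|x-y|+\varepsilon|s-s'|\big). \tag{12}$$
Thus $\|\delta_k\|_{\rm BL}\le C\varepsilon$. The same bound holds for $\hat\delta_k=\lim_{s\to0}(G_s-G_0)/s$.

As long as the preceding tube radii are at most $\varepsilon$, the corresponding curvatures $\overline M_j$ are at most $C\varepsilon^2$, and so is the next radius. For $\varepsilon\le1/C$, induction therefore gives
$$r_k\le C\varepsilon^2,\qquad R_k\le C\varepsilon^2,\qquad\overline K_j\le C\varepsilon,\qquad\rho_k\le C\varepsilon|\xi| . \tag{13}$$

Under R(ii), each Euler step is a diffeomorphism that multiplies distances by at least $1-\min(hL,\frac12)\ge e^{-2hL}$. Hence $G_0^{-1}$ is $e^{2L}$-Lipschitz, and $\|\xi_*\|\le e^{2L}\|\hat\delta_k\|\le C\varepsilon$. Theorem 1 and (13) give the upper bounds in (4).

For the lower bound, apply Proposition 2 with $F=G_0$ and $V=\delta_k/\varepsilon$. Its leading term $\varepsilon\sigma$ differs from $\sigma_k$ by at most $\|\delta_k-\hat\delta_k\|\le C\varepsilon^2$. $\square$

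#### A.1.4 Proof of Corollary 1

Put $x=\log(1/\varepsilon)$, so that $x\ge a\log\log16D\ge a$. Then
$$\frac{\log\log(16D/\varepsilon)}x\le\frac{\log\log16D+\log(1+x)}x\le\frac{1+\log(1+a)}a .$$
Thus $\varepsilon^\theta\to0$ as $a\to\infty$, uniformly in $D$, and the first claim follows from (4).

For the estimator, use (10) with $J=T_{k,0}$ and $V=\hat\delta_k/\varepsilon$. It gives
$$\sigma_k^2/\varepsilon^2=\|V\|^2-\Lambda^2\sum_{j\ge0}\langle b,y_j\rangle .$$
It suffices to estimate this number to within $\eta^2/4$ and take the square root of the positive part.

The self-adjoint operator $H_t$ preserves $\mathcal G$, so it commutes with $\Pi^\perp$. The product rule gives $\|\mathcal L^{1/2}Bv\|\le\|\mathcal L^{1/2}v\|+2\sqrt D\|v\|$. Hence $\|\mathcal L^{1/2}y_j\|\le2(j+1)\sqrt D$. Define $\tilde y_j$ by replacing each $\Pi^\perp$ in (10) with $H_t\Pi^\perp$. For $j<m$,
$$\|y_j-\tilde y_j\|\le\sum_{i\le j}\|(I-H_t)y_i\|\le2m^2\sqrt{tD}.$$
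Choose $m=\lceil C\log(2/\eta)\rceil$ and then $t=(\eta/2D)^{C'}$, with $C$ and $C'$ large in terms of $L$. Replacing the series by $\sum_{j<m}\langle b,\tilde y_j\rangle$ then changes the target by at most $\eta^2/8$.

Integrate (5), applied to $H_rv$, over $r\ge t$, and differentiate (6) once more. This gives
$$H_t\Pi^\perp v(x)=e^{-t}\,\mathbb E[\mathcal K_r(x,Z)\,v(x_r)],$$
where $r-t$ is an independent standard exponential variable and
$$\mathcal K_r(x,Z)=\kappa_r\big((x\cdot Z)I-Zx^\top\big)+\kappa_r^2\big(ZZ^\top-(|Z|^2-D+1)I\big).$$

Iterating expresses each $\langle b,\tilde y_j\rangle$ as the mean of a product along a Markov chain of at most $m+1$ points, each with law $\gamma$. The product contains at most $m$ kernels, together with values of $b$ and $B$. Each such value has norm at most $1$ and requires one clean trajectory. Since $\kappa_r\le t^{-1/2}$, Hölder's inequality and Gaussian moment bounds show that the product has $L^2$ norm at most $(CDm/t)^m$.

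The remaining term $\|V\|^2$ is the mean of a bounded variable. By Chebyshev's inequality, $(2D/\eta)^{C\log(2/\eta)}$ independent repetitions give a total sampling error of at most $\eta^2/8$ with probability at least $2/3$. $\square$

#### A.1.5 Proof of Theorem 3

**Part (a).** Write $T=T_{N,0}$, $X=Sz_N$ and $V=S\hat\delta_N/\varepsilon$. None of these depends on $\varepsilon$. For fixed $\xi\in\mathcal N$, (13) gives $\mathcal B(\varepsilon\xi)=\varepsilon\|V-ST\xi\|+O(\varepsilon^2)$. Hence
$$W_2(P,Q)\le\inf_\xi\mathcal B(\xi)\le\sigma^0+o(\varepsilon).$$

Let $q$ be the projection of $V$ onto $(ST\mathcal N)^\perp$. Then $T^\top S^\top q\in\mathcal G$. By the Gaussian Poincaré inequality, it equals $\nabla\psi$ for some $\psi\in H^1(\gamma)$. Since $G_0$ is a bi-Lipschitz diffeomorphism, $\psi\circ G_0^{-1}$ has weak gradient $(S^\top q)\circ G_0^{-1}$, which is orthogonal to $\ker S$. So $\psi=\phi(X)$ for some $\phi\in H^1_{\rm loc}$ with $\phi,\nabla\phi\in L^2(P)$, and
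$$q=\nabla\phi(X),\qquad(\sigma^0/\varepsilon)^2=\|q\|^2=\langle q,V\rangle . \tag{14}$$

The density of $P_N$ is at most a multiple of a Gaussian density, so $P$ has a bounded density. Cutting off and mollifying gives $\phi_j\in C_c^\infty$ with $\nabla\phi_j(X)\to q$ in $L^2$. Expand $\int\phi_j\,d(Q-P)$ once along the shared-noise coupling and once along an optimal coupling. Since $W_2(P,Q)=O(\varepsilon)$, this yields
$$\varepsilon\langle\nabla\phi_j(X),V\rangle\le\|\nabla\phi_j(X)\|\,W_2(P,Q)+O_j(\varepsilon^2).$$
Letting $\varepsilon\to0$ and then $j\to\infty$ gives $\liminf W_2(P,Q)/\varepsilon\ge\|q\|$.

**Part (b).** Take $F(z)=(SG_0(z),\lambda z)$ and $V=(S\delta_N/\varepsilon,0)$. Estimates (12) and (13) use only R(i). The second component of $F$ supplies the lower Lipschitz bound, so Proposition 2 applies with $\Lambda=\Lambda(L,\lambda)$. Its leading term $\varepsilon\sigma$ is within $C\varepsilon^2$ of $\sigma^\lambda$, which gives the lower bound.

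The minimizer $\xi$ in Proposition 2 satisfies $\|\xi\|\le\Lambda^2$. Lemma 1, applied with $F'=F+\varepsilon V$ and the field $\varepsilon\xi$, gives $W^\lambda\le\varepsilon\sigma+\frac12\Lambda^3\varepsilon^2$. This is the upper bound. $\square$
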